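# Learning Exactly Truthful Mechanisms over Arbitrary Outcome Spaces: The Sharp Revenue Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-parameter mechanisms learned from samples are typically only $\varepsilon$-Bayesian incentive compatible ($\varepsilon$-BIC). If each of the $n$ agents can be excluded from the outcome, such a mechanism can be made exactly BIC at a revenue loss of $O(n\sqrt\varepsilon)$. Without this assumption, known transformations require the exact prior and lose revenue in proportion to the number of types, which makes them unusable for learning. We give a transformation for arbitrary outcome spaces that needs only samples, in number polylogarithmic in the number of types, and loses $O(n\sqrt{\varepsilon\log(n+1)})$. We prove a matching lower bound, which holds even when the prior is known. The worst-case loss is therefore $\Theta(n\min\{1,\sqrt{\varepsilon\log(n+1)}\})$, and the familiar $O(n\sqrt\varepsilon)$ bound is false in general. As a consequence, for Lipschitz valuations with independent parameters, near-optimal and exactly BIC mechanisms can be learned from polynomially many samples over every outcome space.

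## 1 Introduction

Mechanism design from samples replaces a known prior over the agents' preferences by data drawn from that prior [7, 15]. Near-optimal mechanisms can be learned in this way even when preferences have many parameters [5, 12]. However, incentive constraints are themselves expectations under the prior. Estimating them leaves each agent with a small gain $\varepsilon$ from misreporting, and the revenue guarantee assumes that no agent takes it.

The standard remedy is an $\varepsilon$-BIC to BIC transformation [6, 9, 16], which loses $O(n\sqrt\varepsilon)$ in revenue. It requires a *downward-closed* outcome space, in which any agent can be given nothing without affecting the others. Many decisions have no such option. Examples include building a public project, assigning every participant to a shift, and choosing a predictive model that all participants will share.

For general outcome spaces, the best result is due to Cai, Oikonomou, Velegkas and Zhao [6]. It requires finite type spaces $T_i$ and exact knowledge of the prior, and it loses $O(n\varepsilon\max_i|T_i|)$. A learner does not know the prior. Moreover, rounding even one continuous parameter to precision $\varepsilon$ creates $1/\varepsilon$ types, at which point the bound is vacuous. This leaves two questions open: can the loss be bounded independently of the number of types, and can such a bound be attained from samples?

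In this paper, we answer both questions affirmatively and determine the optimal loss. Our contributions are the following.

1. **Bounded surcharges.** Small surcharges on an agent's bids keep demand within a factor $1+\delta$ of its original level, apart from an overflow that is exponentially small in the surcharge cap. We absorb the multiplicative error by occasionally ignoring that agent, and the overflow by occasionally ignoring all the others. No agent is ever excluded.
2. **Exact truthfulness from samples.** We learn these corrections from samples and cancel the estimation error by exchangeability. The resulting mechanism is exactly BIC and ex post individually rational, and it loses at most $20n\sqrt{\varepsilon\log(n+1)}$ (Theorem 4.2).
3. **A matching lower bound.** For every $n$ and every small $\varepsilon$, this loss is unavoidable up to a constant, until it reaches the trivial order $n$ (Theorem 5.1).

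Our results concern revenue and sample complexity. Unlike the transformations in [6], ours uses a full description of the input mechanism, and we make no claim about its running time.

### 1.1 Related Work

Earlier work falls into three groups: transformations of approximately truthful mechanisms, learning of mechanisms, and the statistical tools we use.

*Transformations.* Replacing an agent by a surrogate with the same distribution was developed for welfare maximization in [3, 13] and adapted to revenue in [9, 16]. Dughmi et al. [10] introduced entropy regularization in this context, and we use it as well. Cai et al. [6] obtain loss $O(n\sqrt\varepsilon)$ for downward-closed spaces from $\mathrm{poly}(\sum_i|T_i|,1/\varepsilon)$ samples. Their Example 1 shows the difficulty in general spaces: a subsidy that protects one rare type must be offered to all types. Conitzer et al. [8] preserve welfare exactly, with a revenue loss that is again proportional to the number of types. Balseiro et al. [2] study the value of approximate incentives for a single buyer.

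*Learning mechanisms.* Gonczarowski and Weinberg [12] learn near-optimal, approximately BIC mechanisms for product priors and ask whether polynomially many samples suffice for exact BIC. Brustle et al. [5] extend the approximate guarantee to graphical models. The December 2018 version of [12] states that the revenue comparison of [16] carries over to arbitrary outcome sets (Theorem 2 there). Theorem 5.1 shows that a comparison depending only on $n$, $\varepsilon$ and the range of the values needs an extra factor of order $\sqrt{\log n}$. Theorem 4.2 shows that this factor suffices, so polynomial sample bounds are unaffected.

*Statistical tools.* Aolaritei et al. [1] control local and global distribution shifts through the law of a scalar score. We use a one-sided form of their worst-case coverage inequality, with a price as the score. We iterate it in the way one bounds augmenting paths in matchings with spare capacity [4]. Matching a distribution against tests by minimax and sparsification follows [14, 17]. Treating the real input as one member of an exchangeable sample underlies conformal prediction [18], the replicas of [13], and the signaling scheme of [11]. Finally, sacrificing the other agents' revenue on a rare event is a known way of handling bids outside the support of a prior; see, e.g., [5].

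### 1.2 Mathematical Notation

Logarithms are natural, $x_+=\max\{x,0\}$, and $x=y\pm z$ means $|x-y|\le z$. We write $\sigma_\#D$ for the law of $\sigma(t)$ when $t\sim D$, and $\mathrm{Ent}$ for Shannon entropy. The subscript $-i$ removes coordinate $i$ from a profile. All maps are assumed measurable.

### 1.3 Preliminaries in Mechanism Design

There are $n$ agents and an arbitrary nonempty outcome space $\mathcal O$. Agent $i$ has a type $t_i\in T_i$ and a value $v_i(t_i,o)\in[0,1]$ for each outcome $o$. Utility is value minus payment. The functions $v_i$ are known, and types are drawn from an unknown prior $D=D_1\otimes\cdots\otimes D_n$.

A mechanism $M$ maps reports to a random outcome and payments. Let $u_i(t,t')$ be the expected utility of agent $i$ with type $t$ and report $t'$ when the others are truthful. We call $M$ *$\varepsilon$-BIC* and *$\varepsilon$-individually rational* ($\varepsilon$-IR) if, respectively,
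$$
u_i(t,t)\ge u_i(t,t')-\varepsilon\qquad\text{and}\qquad u_i(t,t)\ge-\varepsilon
$$
for all $i$ and all $t,t'\in T_i$. We drop the prefix when $\varepsilon=0$. A mechanism is *ex post IR* if a truthful agent never pays more than her realized value. Its expected revenue under truthful reports is $\mathrm{Rev}(M)$.

**Definition 1.1 (Size).** The mechanism $M$ has *size* $H\ge1$ if its payments lie in $[0,1]$ and, for every $i$:

- $M$ reads the report of agent $i$ only through a map $\sigma_i$ from $T_i$ onto a set $S_i$ of at most $2^H$ *bids*;
- for every $x\in(0,1/2]$, the space $T_i$ has an $x$-net of at most $x^{-H}$ points for $\mathrm{dist}_i(t,t')=\sup_o|v_i(t,o)-v_i(t',o)|$.

For finite type spaces, one may take $H=\max\{1,\log_2\max_i|T_i|\}$. We write $w_i(t,s)$ and $q_i(s)$ for the interim value and payment in $M$ of type $t$ with bid $s$.

A *sample* is an independent profile drawn from $D$. We use *training* samples, which may be published, and *withheld* samples. As in [6, 10, 13], the latter are part of the mechanism's internal randomness, so $u_i$ averages over them.

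## 2 Bounded Surcharges

Changing one agent's bid distribution changes the incentives of all the others. Prices that restore this distribution exactly can be large for rare types, and those types cannot be excluded. We therefore cap the prices and bound the demand that the cap fails to control.

Set $\delta=\sqrt{\varepsilon\log(n+1)}$. We assume $\delta\le1/10$, since otherwise a constant outcome with no payments already meets our revenue bound. The construction uses the parameters
$$
\lambda=6\delta,\qquad \rho=\frac{2\delta}{n},\qquad \gamma=\frac{1-\rho}{1+\delta},\qquad a=(1-\rho)^{n-1},\qquad \theta=\frac\delta n,
$$
$$
\tau=\frac{\varepsilon}{\log(n2^H/\delta)},\qquad \eta=\frac{\theta\tau}{32},\qquad \Delta=\frac{\eta}{12n}.
$$
Here $\lambda$ is the price cap, $\tau$ is a temperature, and $\eta,\Delta$ are estimation accuracies.

Let $\widehat w_i$ and $\widehat q_i$ be the interim values and payments of $M$ against a first batch of training samples. Put $\widehat u_i(t,s)=\widehat w_i(t,s)-\widehat q_i(s)$. If $M$ is $\varepsilon$-BIC and $\varepsilon$-IR, and both estimates are uniformly accurate to within $\Delta$, then
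$$
\widehat u_i(t,s)\le\widehat u_i(t,\sigma_i(t))+2\varepsilon,\qquad \widehat u_i(t,\sigma_i(t))\ge-2\varepsilon\qquad\text{for all }t,s. \tag{1}
$$

We now fix an agent $i$ and omit the index where possible. Given a *surcharge* $\varphi:S\to[0,\lambda]$, type $t$ selects a bid from the Gibbs distribution
$$
K_\varphi(s\mid t)\ \propto\ \exp\big((\widehat u(t,s)-\varphi(s))/\tau\big).
$$
Let $\nu_\varphi$ be the law of this bid for $t\sim D_i$, and let $P=\sigma_\#D_i$ be the original bid distribution. These laws can be far apart. Nevertheless, the surcharge cannot be much larger under $\nu_\varphi$ than under $P$.

**Lemma 2.1 (Shift of the surcharge).** *Under (1), for every $\varphi$ and every $x\in\mathbb R$,*
$$
\nu_\varphi\{\varphi>x\}\le P\{\varphi>x-3\varepsilon\}+\delta/n .
$$

Proofs are collected in Appendix A. Lemma 2.1 is a one-sided instance of the Lévy–Prokhorov coverage bound in [1]. Applying it at successive price levels gives the main estimate of this section.

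**Proposition 2.2 (Overflow under capped prices).** *Assume (1). For every partition of $S$ into classes, there is a surcharge $\varphi:S\to[0,\lambda]$, constant on each class, such that*
$$
\sum_{\text{classes }c}\big(\nu_\varphi(c)-(1+\delta)P(c)\big)_+\le\rho .
$$

**Remark 2.3 (Origin of the rate).** Suppose that the prior is known and the classes are singletons. We use the agent's report with probability $\gamma$, and otherwise submit an under-demanded bid on her behalf. When her chosen bid overflows, we honor it and replace all other reports by fresh samples. The other agents then face either her original bid distribution or an outcome they cannot influence, so their incentives are preserved.

Ignoring all other agents can cost $n$, so the overflow must be of order $\delta/n$. This takes about $\log(n+1)/\delta$ price levels, each of height $O(\varepsilon)$. The loss per agent is thus $O(\delta+\varepsilon\log(n+1)/\delta)$, which explains our choice of $\delta$.

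## 3 Learning to Preserve Interim Values

Implementing Remark 2.3 directly would require learning a distribution on $2^H$ bids. In this section we preserve only the expectations that matter to the other agents. A *message* is a pair $(s,f)\in S\times\{0,1\}$, where the flag $f=1$ requests that the other agents be resampled.

**Definition 3.1 (Rule).** A *rule* $r=(\varphi,F,m_0)$ consists of a surcharge $\varphi:S\to[0,\lambda]$, a set $F\subseteq S$, and a message $m_0$. On report $t$, the rule is *active* with probability $\gamma$. In that case it draws $s\sim K_\varphi(\cdot\mid t)$ and sends $m_r(s)=(s,\mathbf 1\{s\in F\})$. Otherwise it sends $m_0$.

For a test function $g$ on $S$, define
$$
L(r,g)=\mathbb E\big[g(s)\mathbf 1\{f=0\}\big]-(1-\rho)\,\mathbb E\,g(\sigma(t)),
$$
where $t\sim D_i$ and $(s,f)$ is the message sent by $r$. A single test can be matched by applying Proposition 2.2 to its level sets. The minimax theorem then handles all tests at once.

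**Proposition 3.2 (Matching a family of tests).** *Assume (1), and let $\mathcal G$ be a known finite family of functions $S\to[0,1]$. From $\mathrm{poly}(H,\log|\mathcal G|,1/\Delta,\log(1/\beta))$ samples, one can construct a distribution $\mu$ over rules such that, with probability at least $1-\beta$,*
$$
|\mathbb E_{r\sim\mu}L(r,g)|\le\Delta\qquad\text{for all }g\in\mathcal G .
$$

We apply this proposition to one agent at a time, which also determines what happens when several flags are raised. Initially, agent $i$ sends $(\sigma_i(t_i),0)$, and $X^0$ is the outcome rule of $M$, ignoring flags. For $k=1,\dots,n$, we perform three steps.

1. Convert a fresh batch of training samples into message profiles, using each agent's current way of sending messages. Let $\widehat P_k$ be their empirical law.
2. For $i\ne k$, a type $t\in T_i$, and a message $m_i$, set
$$
g_{i,t,m_i}(s)=\mathbb E_{z\sim\widehat P_k}\,v_i\big(t,X^{k-1}(m_i,(s,0),z_{-i,-k})\big),\qquad s\in S_k .
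$$
Apply Proposition 3.2 to agent $k$, with fresh samples. The tests are $\widehat q_k$ and all $g_{i,t,m_i}$ with $t$ in a $\Delta$-net of $T_i$. From now on, agent $k$ sends messages through a rule drawn from the resulting distribution $\mu_k$.
3. If $f_k=0$, let $X^k(m)=X^{k-1}(m)$. If $f_k=1$, draw $z\sim\widehat P_k$ and let $X^k(m)=X^{k-1}((s_k,0),z_{-k})$.

Here and below, expectations include the internal randomness of the outcome rules. Let $X=X^n$. Let $W_i(t,m_i)$ be the expected value of type $t$ under $X$ when she sends $m_i$ and the others send messages generated from $D$ by their final rules. For any family $W'=(W'_i)$ of such functions, define
$$
\mathrm{err}(W')=\max_i\ \sup_{t\in T_i}\ \min_{b\ge0}\ \max_{(s,f)}\ \big|W_i'(t,(s,f))-a\,\widehat w_i(t,s)-b\big| .
$$
The offset $b$ does not depend on the message, so it does not affect incentives.

**Proposition 3.3 (Preservation of interim values).** *Let $M$ have size $H$ and be $\varepsilon$-BIC and $\varepsilon$-IR. With $\mathrm{poly}(n,H,1/\varepsilon,\log(1/\beta))$ training samples, the following hold together with probability at least $1-\beta$:*

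- *(i) all $\widehat w_i$ and $\widehat q_i$ are uniformly accurate to within $\Delta$;*
- *(ii) $|\mathbb E_{r\sim\mu_i}L(r,\widehat q_i)|\le\Delta$ for every $i$;*
- *(iii) $\mathrm{err}(W)\le\eta/2$.*

## 4 Exactly Truthful Mechanisms from Samples

The learned rules respond to interim values that are slightly wrong. We correct each agent's lottery on a rare event in which only her report is used.

For a multiset $B$ of message profiles, let
$$
W_i^B(t,m_i)=\frac1{|B|}\sum_{z\in B}\mathbb E\,v_i\big(t,X(m_i,z_{-i})\big).
$$
Given agent $i$ and a rule $r=(\varphi,F,m_0)$, define the following quantities, suppressing $i$ and $r$ on the left:
$$
\begin{aligned}
h^B(t,s)&=W_i^B(t,m_r(s))/a-\widehat q_i(s)-\varphi(s),\\
K^B(s\mid t)&\propto e^{h^B(t,s)/\tau},\\
U^B(t)&=a\tau\log\textstyle\sum_s e^{h^B(t,s)/\tau},\\
V^B(t,t')&=\textstyle\sum_sK^B(s\mid t')\,W_i^B(t,m_r(s)),\\
\pi^B(t)&=V^B(t,t)-U^B(t)+\inf_{T_i}U^B .
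\end{aligned}
$$
They describe a menu of lotteries $K^B$ with prices $\pi^B$. This menu is exactly truthful when the opponents are drawn uniformly from $B$.

**Lemma 4.1 (Truthful menu).** *For every $B$, $r$ and $t$, the function $t'\mapsto V^B(t,t')-\pi^B(t')$ is maximized at $t'=t$. Moreover, $0\le\pi^B(t)\le V^B(t,t)$.*

We collect the price as a fraction $\psi_i^B(t)=\pi^B(t)/V^B(t,t)\in[0,1]$ of the realized value, with $0/0=0$.

Convert $N+1$ withheld samples into independent message profiles $z^0,\dots,z^N$, drawing fresh rules for each. Let $B=\{z^0,\dots,z^N\}$ and $B_\ell=B\setminus\{z^\ell\}$, and define the *gates*
$$
\chi_\ell=\min\big\{1,\ \big(2-\mathrm{err}(W^{B_\ell})/\eta\big)_+\big\},\qquad \bar\chi=\max_\ell\chi_\ell .
$$
We choose $N\ge2/(\theta\eta)$ so that $\|W^{B_0}-W\|_\infty\le\eta/2$ with probability at least $1-\delta$ under every prior. A value $N=\mathrm{poly}(n,H,1/\varepsilon)$ suffices. Finally, fix any outcome $o_0$.

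> **Algorithm 1: The mechanism $M'$ on reports $t_1,\dots,t_n$.**
>
> Draw $B$ and independent rules $r_i\sim\mu_i$. Then select one of the following modes.
>
> **Joint mode (probability $1-\delta$).** With probability $\chi_0$, apply each $r_i$ to $t_i$ to obtain a message profile $m$, and choose $o\sim X(m)$. Each agent $i$ whose rule was active pays $\psi_i^{B'}(t_i)\,v_i(t_i,o)$, where $B'=\{m,z^1,\dots,z^N\}$.
>
> **Solo mode $i$ (probability $\theta$ for each $i$).** Using the rule $r_i$, select each pair $(s,\ell)$ with probability
> $$\alpha(s,\ell)=\frac{(1-\delta)\gamma}{\theta(N+1)}\Big[(1+\theta/2)\,\bar\chi\,K^B(s\mid t_i)-\chi_\ell\,K_\varphi(s\mid t_i)\Big].$$
> If a pair is selected, choose $o\sim X(m_{r_i}(s),z^\ell_{-i})$, and charge agent $i$ the amount $\psi_i^B(t_i)\,v_i(t_i,o)$.
>
> In all remaining cases choose $o_0$. All unspecified payments are zero.

The proof shows that $\alpha$ is always a sub-probability distribution. Our main result is the following.

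**Theorem 4.2 (Transformation for arbitrary outcome spaces).** *Let $M$ have size $H$, and let $\varepsilon,\beta\in(0,1)$. The mechanism $M'$ uses $\mathrm{poly}(n,H,1/\varepsilon,\log(1/\beta))$ samples and has the following properties.*

- *(i) For every prior $D=D_1\otimes\cdots\otimes D_n$ and every value of the training samples, $M'$ is exactly BIC and ex post IR, with nonnegative payments.*
- *(ii) If $M$ is $\varepsilon$-BIC and $\varepsilon$-IR for $D$, then with probability at least $1-\beta$ over the training samples,*
$$
\mathrm{Rev}(M')\ge\mathrm{Rev}(M)-20\,n\sqrt{\varepsilon\log(n+1)} .
$$

The size $H$ affects only the number of samples, and the distributions $D_i$ need no internal structure. An unrepresentative training sample can lower the revenue, but it cannot break truthfulness.

The theorem gives an end-to-end guarantee in the model of [12], with no restriction on the outcome space. Let $\mathrm{OPT}(D)$ be the supremum of the revenue over BIC and IR mechanisms.

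**Corollary 4.3 (Learning near-optimal mechanisms).** *Let $T_i=[0,1]^d$, with $\mathrm{dist}_i(t,t')\le\Lambda\|t-t'\|_\infty$ for some $\Lambda\ge1$, and suppose that all $nd$ coordinates are independent. For every $\xi,\beta\in(0,1)$, there is an exactly BIC and ex post IR mechanism using $\mathrm{poly}(n,d,\Lambda,1/\xi,\log(1/\beta))$ samples whose revenue is at least $\mathrm{OPT}(D)-\xi$, with probability at least $1-\beta$ over the training samples.*

## 5 Worst-Case Revenue Loss

We now show that the factor $\sqrt{\log(n+1)}$ is necessary. The lower bound compares with all BIC mechanisms, so it applies to every transformation, including those that know the prior.

**Theorem 5.1 (Lower bound).** *For every $n\ge1$ and $0<\varepsilon\le10^{-5}$, there is an instance with finitely many types and outcomes, and an $\varepsilon$-BIC, ex post IR mechanism $M$ with payments in $[0,1]$, such that*
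$$
\mathrm{Rev}(M)-\mathrm{OPT}(D)\ \ge\ \frac n{400}\min\Big\{1,\sqrt{\varepsilon\log(n+1)}\Big\}.
$$

In this instance, each agent's types form a chain with geometrically increasing probabilities. Every type slightly prefers the options intended for rarer types, and those options are costly to the group. An exactly truthful mechanism must either pay rents that accumulate along the chain or bear the extra cost.

Theorems 4.2 and 5.1, together with the trivial bound $\mathrm{Rev}(M)\le n$, give the sharp rate.

**Corollary 5.2 (Sharp rate).** *For all $n\ge1$ and $0<\varepsilon\le10^{-5}$, the worst-case revenue loss in making an $\varepsilon$-BIC and IR mechanism of finite size exactly BIC and IR is*
$$
\Theta\Big(n\min\big\{1,\sqrt{\varepsilon\log(n+1)}\big\}\Big),
$$
*both with a known prior and with sample access.*

**Remark 5.3 (Many agents).** In downward-closed spaces, the loss per agent tends to zero with $\varepsilon$, uniformly in $n$. In general spaces this fails. For $n\ge e^{1/\varepsilon}$, the loss per agent can be an absolute constant.

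## A Proofs

Since $\delta\le1/10$, the parameters of Section 2 satisfy
$$
a\ge1-2\delta,\qquad 1-\gamma\le3\delta,\qquad \tau\log|S_i|\le\varepsilon,\qquad 4\Delta\le\varepsilon,\qquad 3\varepsilon+3\eta\le\delta/2 .
$$

We repeatedly use the following *uniform estimation bound*. Consider $[0,1]$-valued random variables indexed by $t\in T_i$ and by a finite set $\mathcal J$, each $1$-Lipschitz in $t$. For $x\le1/2$, their means can all be estimated to within $x$, with probability $1-\beta$, from
$$
O\big(x^{-2}(H\log(1/x)+\log(2|\mathcal J|/\beta))\big)
$$
samples. This follows from Hoeffding's inequality and a union bound over an $(x/3)$-net. In particular, it justifies the choice of $N$ in Section 4.

### A.1 Proofs of Section 2

**Proof of Lemma 2.1.** Suppose that $\varphi(s)>\varphi(\sigma(t))+3\varepsilon$. By (1),
$$
\widehat u(t,s)-\varphi(s)<\widehat u(t,\sigma(t))-\varphi(\sigma(t))-\varepsilon,
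$$
so $K_\varphi(s\mid t)\le e^{-\varepsilon/\tau}$. For each $t$, such bids have total probability at most $2^He^{-\varepsilon/\tau}=\delta/n$. Outside this event, $\varphi(s)>x$ implies $\varphi(\sigma(t))>x-3\varepsilon$. ∎

**Proof of Proposition 2.2.** We first choose the surcharge and then bound its overflow.

*Step 1.* Let $\varphi=(\varphi_c)$ minimize
$$
\Psi(\varphi)=\mathbb E_{t\sim D_i}\Big[\tau\log\sum_se^{(\widehat u(t,s)-\varphi(s))/\tau}\Big]+(1+\delta)\sum_cP(c)\varphi_c
$$
over $\varphi_c\in[0,\lambda]$. We have $\partial\Psi/\partial\varphi_c=(1+\delta)P(c)-\nu_\varphi(c)$. Optimality therefore gives
$$
\varphi_c<\lambda\ \Rightarrow\ \nu_\varphi(c)\le(1+\delta)P(c),\qquad\quad \varphi_c>0\ \Rightarrow\ \nu_\varphi(c)\ge(1+\delta)P(c).
$$
Let $E$ be the overflow in the statement, and put $G(x)=P\{\varphi>x\}$. For $0\le x<\lambda$, the set $\{\varphi>x\}$ contains every over-demanded class and no under-demanded class. Hence
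$$
\nu_\varphi\{\varphi>x\}=(1+\delta)G(x)+E .
$$

*Step 2.* Combining this identity with Lemma 2.1 yields
$$
G(x-3\varepsilon)\ge(1+\delta)G(x)+E-\delta/n,\qquad 0\le x<\lambda. \tag{2}
$$
We may assume $E>\delta/n$. Let $J=\lceil\log(n+1)/\log(1+\delta)\rceil$. Since $\log(1+\delta)\ge\delta/2$, we have $3\varepsilon(J-1)<6\varepsilon\log(n+1)/\delta=\lambda$. We may thus apply (2) at $x=3\varepsilon(J-1),\dots,3\varepsilon,0$, which gives
$$
1\ge G(-3\varepsilon)\ge\Big(E-\frac\delta n\Big)\frac{(1+\delta)^J-1}{\delta}\ge\Big(E-\frac\delta n\Big)\frac n\delta .
$$
Therefore $E\le2\delta/n=\rho$. ∎

### A.2 Proofs of Section 3

**Proof of Proposition 3.2.** Put $\omega=\Delta/7$ and $\mathcal G^\pm=\mathcal G\cup(-\mathcal G)$.

*Step 1: a finite family of rules.* Let $\mathcal A$ be the set of averages of $R=\lceil2\omega^{-2}\log(4|S|)\rceil$ members of $\mathcal G^\pm$, with repetitions allowed. By random sampling and Hoeffding's inequality, every $g\in\mathrm{conv}\,\mathcal G^\pm$ is uniformly within $\omega$ of some $g'\in\mathcal A$. The value of $\lfloor g'/\omega\rfloor$ partitions $S$ into at most $2/\omega+2$ classes, and $g$ varies by at most $3\omega$ on each class.

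Let $\mathcal R$ consist of all rules $(\varphi,F,m_0)$ such that, for one of these partitions, $F$ is a union of classes and $\varphi$ is constant on classes with values in $\omega\tau\mathbb Z$. This family does not depend on $D_i$, and
$$
\log|\mathcal R|\le R\log(2|\mathcal G|)+\Big(\frac2\omega+2\Big)\log\Big(2+\frac{2\lambda}{\omega\tau}\Big)+\log(2|S|).
$$

*Step 2: one test.* Fix $g\in\mathrm{conv}\,\mathcal G^\pm$ and its partition. Take $\varphi$ from Proposition 2.2, with overflow $E\le\rho$. Put each class $c$ with $\nu_\varphi(c)>0$ into $F$ with probability $(1-(1+\delta)P(c)/\nu_\varphi(c))_+$. The probability that the rule is active and sends an unflagged bid in $c$ is then
$$
\gamma\min\{\nu_\varphi(c),(1+\delta)P(c)\}\le(1-\rho)P(c).
$$
The deficits in these inequalities sum to $1-\rho-\gamma(1-E)\le1-\gamma$. We can therefore choose a random $m_0$ that fills every deficit exactly, and that is flagged with the remaining probability.

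For this random rule, an unflagged bid lies in $c$ with probability exactly $(1-\rho)P(c)$. Hence $|\mathbb E L(r,g)|\le3\omega$.

Now round $\varphi$ down to $\omega\tau\mathbb Z$, keeping the laws of $F$ and $m_0$. Every Gibbs probability is multiplied by at least $e^{-\omega}$, so the law of the message changes by at most $\omega$ in total variation. We obtain a distribution on $\mathcal R$ with $\mathbb EL(r,g)\le5\omega$.

*Step 3: all tests.* Since $L$ is linear in $g$, the minimax theorem gives a single distribution on $\mathcal R$ with $|\mathbb EL(r,g)|\le5\omega$ for all $g\in\mathcal G$. For $r\in\mathcal R$ and $g\in\mathcal G$, the number $L(r,g)$ is the mean under $D_i$ of a known $[-1,1]$-valued function. Thus $O(\omega^{-2}\log(2|\mathcal R||\mathcal G|/\beta))$ samples estimate all these numbers to within $\omega$, with probability at least $1-\beta$.

Let $\mu$ minimize the empirical value of $\max_{g\in\mathcal G}|\mathbb E_{r\sim\mu}L(r,g)|$. Its true value is at most $7\omega=\Delta$. Since $\tau\ge\Delta$, the sample size has the stated form. ∎

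**Proof of Proposition 3.3.** The construction uses $2n+1$ independent batches. We allow each a failure probability of $\beta/(2n+1)$, conditionally on the earlier ones. Uniform estimation gives (i), and hence (1). Proposition 3.2 gives (ii).

For (iii), let $W_i^k$ denote the interim values under $X^k$ and the message laws after round $k$. Thus $W_i^0(t,(s,f))=w_i(t,s)$ and $W^n=W$. By uniform estimation, we may assume that replacing $\widehat P_k$ by the true message law changes each of
$$
g_{i,t,m_i}(s)\qquad\text{and}\qquad \mathbb E_{z\sim\widehat P_k}v_k\big(t,X^{k-1}((s,0),z_{-k})\big)
$$
by at most $\Delta$. For agent $k$, this gives, for both values of $f$,
$$
W_k^k(t,(s,f))=W_k^{k-1}(t,(s,0))\pm\Delta. \tag{3}
$$

Now let $i\ne k$, and let $g^*$ be the version of $g_{i,t,m_i}$ under the true message law. When $f_k=1$, the rule $X^k$ ignores $m_i$. By independence across agents,
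$$
W_i^k(t,m_i)=\mathbb E\big[g^*(s_k)\mathbf 1\{f_k=0\}\big]+b_{i,k}(t),\qquad W_i^{k-1}(t,m_i)=\mathbb E\,g^*(\sigma_k(t_k)),
$$
where $b_{i,k}(t)\ge0$ does not depend on $m_i$. The function $g^*$ is uniformly within $2\Delta$ of one of the tests, and $|L(r,g)|\le2\|g\|_\infty$ for every $g$. Hence $|\mathbb E_{r\sim\mu_k}L(r,g^*)|\le5\Delta$, that is,
$$
W_i^k(t,m_i)=(1-\rho)W_i^{k-1}(t,m_i)+b_{i,k}(t)\pm5\Delta. \tag{4}
$$

Each agent undergoes (3) once and (4) exactly $n-1$ times. Therefore $W_i(t,(s,f))=a\,w_i(t,s)+b_i(t)\pm5n\Delta$ for some $b_i(t)\ge0$. Together with (i), this gives $\mathrm{err}(W)\le6n\Delta=\eta/2$. ∎

### A.3 Proofs of Section 4

**Proof of Lemma 4.1.** By the Gibbs variational principle, every distribution $p$ on $S_i$ satisfies
$$
a\sum_sp(s)h^B(t,s)+a\tau\,\mathrm{Ent}(p)\le U^B(t),
$$
with equality for $p=K^B(\cdot\mid t)$. The equality case at $t'$ gives
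$$
\pi^B(t')=a\sum_sK^B(s\mid t')\big(\widehat q_i(s)+\varphi(s)\big)-a\tau\,\mathrm{Ent}\big(K^B(\cdot\mid t')\big)+\inf U^B. \tag{5}
$$
The inequality at $t$, with $p=K^B(\cdot\mid t')$, then reads
$$
V^B(t,t')-\pi^B(t')\le U^B(t)-\inf U^B,
$$
with equality when $t'=t$. This proves the first claim, and also $\pi^B(t)\le V^B(t,t)$. Since $V^B\ge0$, taking the infimum over $t$ gives $\pi^B(t')\ge0$. ∎

**Proof of Theorem 4.2.** We check that the mechanism is well defined, then prove truthfulness, and finally bound the revenue. The first two steps make no assumption on the training samples.

*Step 1: solo mode is well defined.* The functional $\mathrm{err}$ is $1$-Lipschitz in the supremum norm. Any two of $W^B,W^{B_0},\dots,W^{B_N}$ differ by at most $1/N$. Therefore
$$
\bar\chi-\chi_\ell\le\frac1{N\eta}\le\frac\theta2,\qquad\text{and}\qquad \bar\chi>0\ \Rightarrow\ \mathrm{err}(W^B)\le3\eta. \tag{6}
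$$
If $\bar\chi>0$, then $h^B(t,s)$ equals $\widehat u_i(t,s)-\varphi(s)\pm3\eta/a$, up to a term independent of $s$. Since $a\ge4/5$,
$$
K_\varphi(s\mid t)\le e^{6\eta/(a\tau)}K^B(s\mid t)\le(1+\theta/2)K^B(s\mid t). \tag{7}
$$
Thus $\alpha\ge0$ when $\bar\chi>0$, and $\alpha=0$ when $\bar\chi=0$. Moreover, by (6),
$$
\sum_{s,\ell}\alpha(s,\ell)=\frac{(1-\delta)\gamma}{\theta}\Big[(1+\theta/2)\bar\chi-\frac1{N+1}\sum_\ell\chi_\ell\Big]\le1 .
$$
This sum does not depend on any report.

*Step 2: truthfulness.* Let agent $i$ have type $t$ and report $t'$, and let the others be truthful. Her report affects her utility in only two branches:

- the joint mode, when the gate passes and her rule is active;
- solo mode $i$, when a pair is selected.

In all other branches she pays nothing, and neither the probability of the branch nor the law of its outcome depends on $t'$.

Given $B$ and $r_i$, define
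$$
Y(s,\ell)=\mathbb E\big[v_i(t,o)-\psi_i^B(t')\,v_i(t',o)\big],\qquad o\sim X(m_{r_i}(s),z_{-i}^\ell).
$$
The real messages $m_{-i}$ have the same law as $z^0_{-i}$, and both are independent of $z^1,\dots,z^N$. Furthermore, $\chi_0$ depends only on $z^1,\dots,z^N$, and $\psi_i^B$ does not depend on the $i$-th coordinates of the profiles in $B$. The first branch therefore contributes
$$
(1-\delta)\gamma\,\mathbb E\Big[\chi_0\sum_sK_\varphi(s\mid t')Y(s,0)\Big]
=\frac{(1-\delta)\gamma}{N+1}\,\mathbb E\Big[\sum_{s,\ell}\chi_\ell K_\varphi(s\mid t')Y(s,\ell)\Big]
$$
to her expected utility. The equality holds because $z^0,\dots,z^N$ are exchangeable and $\psi_i^B$ is symmetric in them.

The second branch contributes $\theta\,\mathbb E\sum_{s,\ell}\alpha(s,\ell)Y(s,\ell)$. The subtracted term in $\alpha$ cancels the first contribution exactly. With $C_0=(1-\delta)\gamma(1+\theta/2)$, the two branches together give
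$$
\frac{C_0}{N+1}\,\mathbb E\Big[\bar\chi\sum_{s,\ell}K^B(s\mid t')Y(s,\ell)\Big]=C_0\,\mathbb E\Big[\bar\chi\,\big(V^B(t,t')-\pi^B(t')\big)\Big].
$$
By Lemma 4.1, this is maximized at $t'=t$. Hence $M'$ is BIC. Every payment is a fraction in $[0,1]$ of the reported value for the chosen outcome, which completes the proof of (i).

*Step 3: revenue.* Assume the conclusions of Proposition 3.3. Applying the calculation of Step 2 to payments alone shows that agent $i$ pays $C_0\,\mathbb E[\bar\chi\,\pi^B(t)]$ in expectation, where $t\sim D_i$.

Suppose that $\bar\chi>0$. By (1) and (6), every type $t$ satisfies
$$
U^B(t)\ge a\,h^B(t,\sigma_i(t))\ge a\,\widehat u_i(t,\sigma_i(t))-3\eta-\lambda\ge-2\varepsilon-3\eta-\lambda .
$$
Put $Q=\sum_sK_\varphi(s\mid t)\,\widehat q_i(s)\in[0,1]$. Using (5), (7) and $\varphi\ge0$, we obtain
$$
\pi^B(t)\ge a(1-\theta/2)Q-3\varepsilon-3\eta-\lambda\ge Q-9\delta .
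$$
By Proposition 3.3(iii) and the choice of $N$, we have $\bar\chi=1$ with probability at least $1-\delta$. This event is independent of $(t,r_i)$. Since $\pi^B\ge0$ always,
$$
C_0\,\mathbb E[\bar\chi\,\pi^B(t)]\ge(1-\delta)^2\gamma\,\mathbb E(Q-9\delta)_+\ge\gamma\,\mathbb EQ-11\delta .
$$

Finally, the message $(s,f)$ of agent $i$ satisfies $\mathbb E[\widehat q_i(s)\mathbf 1\{f=0\}]\le\gamma\,\mathbb EQ+1-\gamma$. Parts (i) and (ii) of Proposition 3.3 therefore give
$$
\gamma\,\mathbb EQ\ge\mathbb E\,q_i(\sigma_i(t))-2\Delta-\rho-(1-\gamma)\ge\mathbb E\,q_i(\sigma_i(t))-6\delta .
$$
The loss is at most $17\delta$ per agent, which proves (ii). ∎

**Proof of Corollary 4.3.** Choose $x>0$, with $1/x=\mathrm{poly}(n,1/\xi)$, such that $3nx+20n\sqrt{6x\log(n+1)}\le\xi$. Let $\sigma_i$ map a type to its cell in a grid with $\lceil\Lambda/x\rceil$ intervals per coordinate. The cardinality and covering conditions of Definition 1.1 then hold with $H=O(d\log(2\Lambda/x))$.

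Polynomially many samples estimate every rounded coordinate to within $x/(nd)$ in total variation, with probability at least $1-\beta/2$. On this event, the product $\widehat D$ of the estimates is within $x$ of the law of the rounded profile.

Consider mechanisms on the grid in which each payment lies in $[0,1]$ and depends only on the agent's own bid. Call such a mechanism *admissible* if it is $4x$-BIC and $2x$-IR when the other bids follow $\widehat D$. Let $M$ be admissible, with revenue under $\widehat D$ within $x$ of the supremum. Under $D$, it is $6x$-BIC and $3x$-IR.

To bound its revenue, let $M^*$ be any BIC and IR mechanism, with interim utilities $u_i^*$. Its interim payments are at most $1$. If their infimum for some agent is $-b<0$, then BIC gives every type of that agent utility at least $b$, and we may raise her payments by $b$. Thus we may assume that they lie in $[0,1]$.

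Define a grid mechanism as follows. On bid $s_i$, draw $t'_i$ from $D_i$ conditioned on the cell $s_i$, using a fixed point of the cell if it has probability zero. Run $M^*$ on these types, and charge each agent her mean interim payment over the cell. This mechanism has revenue $\mathrm{Rev}(M^*)$ under $D$.

No bid gives type $t$ more than $u_i^*(t,t)$. For $t'$ in the cell of $t$, we have
$$
u_i^*(t,t')\ge u_i^*(t',t')-x\ge\max\{u_i^*(t',t),0\}-x\ge\max\{u_i^*(t,t)-2x,\,-x\}.
$$
The grid mechanism is therefore $2x$-BIC and $x$-IR under $D$, and so it is admissible. Passing between $D$ and $\widehat D$ changes revenue by at most $nx$. Hence $\mathrm{Rev}(M)\ge\mathrm{OPT}(D)-3nx$. It remains to apply Theorem 4.2 to $M$, with fresh samples, $\varepsilon=6x$, and failure probability $\beta/2$. ∎

### A.4 Proofs of Section 5

**Proof of Theorem 5.1.** We construct an instance with values in $[0,2]$ and rescale it at the end.

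*Step 1: the instance.* Define
$$
\zeta=\min\{\log(n+1),1/\varepsilon\},\qquad J=\big\lceil2\sqrt{\zeta/\varepsilon}\,\big\rceil,\qquad 1+\kappa=e^{\zeta/J}.
$$
Then $\zeta\ge\log2$ and $\sqrt{\varepsilon\zeta}/3\le\zeta/J\le1/2$. Consequently,
$$
\sqrt{\varepsilon\zeta}/3\le\zeta/J\le\kappa\le2\zeta/J\le1,\qquad \frac{\kappa}{\varepsilon J}\le\frac12. \tag{8}
$$

Types are independent and lie in $\{1,\dots,J+1\}$. Type $J+1$ has probability $1/2$, and type $k\le J$ has probability
$$
p_k=\frac{\kappa(1+\kappa)^{k-1}}{2(e^\zeta-1)} .
$$
Define costs $c(k)=1/(16Jp_k)$ for $k\le J$, and $c(J+1)=0$. Then $c(k-1)=(1+\kappa)c(k)$ for $2\le k\le J$, and
$$
\mathbb E\,c(t_i)=\frac1{16},\qquad \max_kc(k)=\frac{e^\zeta-1}{8J\kappa}\le\frac{n}{8\log 2}\le\frac{3n}{16}. \tag{9}
$$

An outcome is a vector $o\in\{1,\dots,J+1\}^n$. Values are $v_i(k,o)=y(k,o_i)+\Phi(o)$, where
$$
y(k,j)=\begin{cases}1,&j<k,\\ 1-\varepsilon,&j=k,\\ 0,&j>k,\end{cases}\qquad\quad \Phi(o)=\exp\Big(-\frac1n\sum_{i=1}^nc(o_i)\Big).
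$$

Let $M$ choose the reported profile as its outcome $o$ and charge every agent $1-\varepsilon+\Phi(o)$. Truthful reporting always gives utility zero, and any other report gives at most $\varepsilon$. Thus $M$ is $\varepsilon$-BIC and ex post IR. With $\Gamma=\frac1n\sum_ic(t_i)$,
$$
\mathrm{Rev}(M)=n(1-\varepsilon)+n\,\mathbb Ee^{-\Gamma}. \tag{10}
$$

*Step 2: rents in a truthful mechanism.* Consider any BIC and IR mechanism. Let $u_i(k)\ge0$ be the truthful interim utility of type $k$, and put $R_i=u_i(J+1)$. Revenue equals total value minus total utility, and type $J+1$ has probability $1/2$. Hence
$$
\mathrm{Rev}\le n+n\,\mathbb E\Phi(o)-\frac12\sum_iR_i. \tag{11}
$$

For $k<k'$, BIC gives
$$
u_i(k')\ge u_i(k)+\mathbb E\big[y(k',o_i)-y(k,o_i)\mid t_i=k\big],
$$
and the integrand is nonnegative. Taking $k'=k+1$ and summing over $k$ yields
$$
\sum_{k\le J}\Pr(o_i=k\mid t_i=k)\le R_i/\varepsilon .
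$$
Taking $k'=J+1$ yields $\Pr(o_i>k\mid t_i=k)\le R_i/(1-\varepsilon)\le2R_i$. Since $p_kc(k)=1/(16J)$ for all $k\le J$, we conclude that
$$
\mathbb E\big[c(t_i)\mathbf 1\{o_i=t_i\}\big]\le\frac{R_i}{16\varepsilon J},\qquad \mathbb E\big[c(t_i)\mathbf 1\{o_i>t_i\}\big]\le\frac{R_i}{8}. \tag{12}
$$

*Step 3: the cost to the group.* Define
$$
A_-=\frac1n\sum_ic(t_i)\mathbf 1\{o_i>t_i\},\qquad A_+=\frac\kappa n\sum_ic(t_i)\mathbf 1\{o_i<t_i\}.
$$
Both lie in $[0,\Gamma]$, and $\frac1n\sum_ic(o_i)\ge\Gamma+A_+-A_-$. Since $x\mapsto e^{-x}$ is convex and $1$-Lipschitz on $[0,\infty)$,
$$
\Phi(o)\le e^{-\Gamma-A_+}+A_-\le e^{-\Gamma}-A_+e^{-2\Gamma}+A_- . \tag{13}
$$
By (9), $\mathbb E[\Gamma\mid t_i]\le1/4$, and so $\mathbb E[e^{-2\Gamma}\mid t_i]\ge1/2$. Together with (12), this gives
$$
\mathbb E\big[c(t_i)e^{-2\Gamma}\mathbf 1\{o_i<t_i\}\big]\ge\frac1{32}-\frac{R_i}{16\varepsilon J}-\frac{R_i}8 .
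$$
We now take expectations in (13) and use (8) and (12):
$$
n\,\mathbb E\Phi(o)\le n\,\mathbb Ee^{-\Gamma}-\frac{n\kappa}{32}+\Big(\frac1{32}+\frac18+\frac18\Big)\sum_iR_i .
$$
The last coefficient is smaller than $1/2$. By (11), every BIC and IR mechanism therefore has revenue at most $n+n\,\mathbb Ee^{-\Gamma}-n\kappa/32$.

*Step 4: conclusion.* Comparing with (10), we obtain
$$
\mathrm{Rev}(M)-\mathrm{OPT}(D)\ge n\Big(\frac{\sqrt{\varepsilon\zeta}}{96}-\varepsilon\Big)\ge\frac{n\sqrt{\varepsilon\zeta}}{192},
$$
where we used $\varepsilon\le10^{-5}$ and $\zeta\ge\log2$. Halving all values and payments places them in $[0,1]$, keeps $M$ both $\varepsilon$-BIC and ex post IR, and halves the gap. Since $\sqrt{\varepsilon\zeta}=\min\{1,\sqrt{\varepsilon\log(n+1)}\}$, the theorem follows. ∎
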